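# A Short Proof of Function Identification for Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The data cannot determine the weights of a quadratic neural network, but they can determine the function it computes. Xu, Bastani and Bastani proved a finite-sample version of this statement by a covering argument, and deduced that these networks generalize under arbitrary covariate shift. We give a short, self-contained proof of their theorem. Expanding a square shows that the estimation error is bounded by the norm of one average of independent, centered matrices, and the usual proof of Hoeffding's inequality bounds that norm. The argument needs no net, no union bound and no empirical process theory. It also improves the rate for the squared error from $\sqrt{(\log n)/n}$ to $1/n$.

## 1 Introduction

A model that is accurate on its training distribution may fail on another one. To exclude such failures for every test distribution, one needs an error bound that holds at every input. In linear regression, this follows from recovering the parameters. For a quadratic neural network (QNN) $f_\theta(x)=x^\top\theta\theta^\top x$, the parameters cannot be recovered, since multiplying $\theta$ on the right by an orthogonal matrix leaves $f_\theta$ unchanged.

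The main result of Xu, Bastani and Bastani [12, Theorem 5] is that least squares nevertheless recovers the true function uniformly over all inputs. They call this property *function identification*. Their proof uses three lemmas, on strong convexity, Lipschitz continuity and uniform convergence of the loss. Most of the work is in the third, which discretizes the model class and applies two concentration bounds at each point of the resulting net.

We show that there is no need to treat the models one at a time. The excess loss is a quadratic polynomial in $\Delta=\theta\theta^\top-\theta^*\theta^{*\top}$ with no constant term. We collect the sampling errors of its coefficients in one matrix $\bar W$, which does not depend on $\theta$. By Cauchy–Schwarz, the least squares estimator satisfies

$$
\alpha\|\Delta\|_F\le\sqrt2\,\|\bar W\|_F,
$$

where $\alpha$ measures the nondegeneracy of the training inputs. A single tail bound for $\bar W$ then finishes the proof. We prove that bound as well, so the argument relies on no cited result. The separate results of [12] on ReLU networks, bandits, transfer learning and module networks are not treated here.

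**Related work.** Viewing a QNN as a linear model in $\theta\theta^\top$ is standard [4, 12]. So is splitting the excess square loss into a quadratic term and a noise term; see, e.g., [9]. The closest earlier argument is the treatment of linear least squares in Bach's book [1, Section 4.4], which bounds the uniform deviation of the loss by deviations of empirical moments. Analyses of kernel regression likewise regard such moments as averages in a Hilbert space [3, 11]. More recent work computes the exact high-dimensional error of QNNs for Gaussian data [5], whereas the theorem considered here covers every sample size and general bounded inputs.

Our tail bound is a special case of an inequality of Pinelis [10, Theorem 3.5]; see also [8]. Its proof combines Hoeffding's chord argument [6] with the hyperbolic cosine of the norm, as used by Pinelis. A related comparison with two-point distributions appears in [7]. Appendix A compares the available proofs and says what is new.

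## 2 Problem Formulation

Let $f_\theta:\mathcal X\to\mathbb R$ be a family of models indexed by $\theta\in\Theta$, where $\mathcal X\subseteq\mathbb R^d$, and fix $\theta^*\in\Theta$. The training set $Z$ consists of $n$ i.i.d. pairs $(x_i,y_i)$ with

$$
x_i\sim p,\qquad y_i=f_{\theta^*}(x_i)+\xi_i .
$$

The noise $\xi_i$ is independent of $x_i$, has mean zero, and satisfies $|\xi_i|\le\xi_{\max}$. The mean-zero condition is implicit in [12], where it is used to concentrate the noise term. It cannot be dropped (Appendix B.2).

The estimator $\hat\theta=\hat\theta(Z)$ is any minimizer over $\Theta$ of

$$
\hat L(\theta;Z)=\frac1n\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .
$$

For a test distribution $q$, write $L_q(\theta)=\mathbb E_{q(x)}[(f_\theta(x)-f_{\theta^*}(x))^2]$. Given $\delta\in(0,1)$, we seek a bound on $(f_{\hat\theta}(x)-f_{\theta^*}(x))^2$ that holds for all $x\in\mathcal X$ at once, with probability at least $1-\delta$. Such a bound controls $L_q(\hat\theta)$ for every $q$ on $\mathcal X$.

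## 3 Function Identification of QNNs

### 3.1 Quadratic Neural Networks

For $\theta\in\Theta\subseteq\mathbb R^{d\times k}$ with columns $\theta_1,\dots,\theta_k$, let

$$
f_\theta(x)=\sum_{j=1}^k\langle\theta_j,x\rangle^2=x^\top g(\theta)\,x,
\qquad\text{where}\qquad g(\theta)=\theta\theta^\top .
$$

The width $k$ is arbitrary. We work under the hypotheses of [12].

**Assumption 1.** There are $x_{\max},\phi_{\max}>0$ such that $\|x\|_2\le x_{\max}$ on $\mathcal X$ and $\|g(\theta)\|_F\le\phi_{\max}$ on $\Theta$.

**Assumption 2.** For some $\alpha>0$, every symmetric $A\in\mathbb R^{d\times d}$ satisfies $\mathbb E_{p(x)}[(x^\top Ax)^2]\ge\alpha\|A\|_F^2$.

If $\|\theta\|_F\le\theta_{\max}$ on $\Theta$, one may take $\phi_{\max}=\theta_{\max}^2$. As in [12], let $K$ be a Lipschitz constant of the model as a function of $g(\theta)$, so that

$$
|f_\theta(x)-f_{\theta^*}(x)|\le K\,\|g(\theta)-g(\theta^*)\|_F
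\qquad(\forall x\in\mathcal X,\ \theta\in\Theta).
\tag{1}
$$

By Cauchy–Schwarz, $K=x_{\max}^2$ always works. We return to the particular value printed in [12] in Proposition 4.

Set $\ell_{\max}=2x_{\max}^2\phi_{\max}$. Theorem 5 of [12] bounds the squared error at every input by $2K^2\epsilon/\alpha$, with probability at least $1-\delta$, where

$$
\epsilon=\sqrt{\frac{18\,\ell_{\max}^2(\ell_{\max}^2+\xi_{\max}^2)\big(d^2\log(1+8n)+\log(2/\delta)\big)}{n}} .
$$

Here we have simplified their factor $\max\{1,\log(1+8\phi_{\max}Kn/\ell_{\max}^2)\}$, which equals $\log(1+8n)$ for their value of $K$. Our proof uses only that this factor is nonnegative.

### 3.2 Robust Generalization

We need one lemma, which says that Hoeffding's inequality holds unchanged for the Frobenius norm.

**Lemma 1.** *Let $b>0$, and let $W_1,\dots,W_n$ be independent random matrices of the same size with $\mathbb E W_i=0$ and $\|W_i\|_F\le b$. With probability at least $1-\delta$,*

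$$
\Big\|\frac1n\sum_{i=1}^nW_i\Big\|_F\le b\sqrt{\frac{2\log(2/\delta)}{n}} .
$$

The short proof is in Appendix B.1. We can now prove the identification theorem, together with a faster rate.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, let $K$ satisfy (1), and set*

$$
\gamma=4x_{\max}^2\sqrt{\frac{(\ell_{\max}^2+\xi_{\max}^2)\log(2/\delta)}{n}} .
$$

*Then, for every $n\ge1$,*

$$
\mathbb P\left[\forall x\in\mathcal X:\ \big(f_{\hat\theta}(x)-f_{\theta^*}(x)\big)^2\le\min\left\{\frac{K^2\epsilon}{\alpha},\ \frac{K^2\gamma^2}{\alpha^2}\right\}\right]\ge1-\delta .
$$

*Proof.* Write $\Delta=g(\hat\theta)-g(\theta^*)$ and $u_i=x_ix_i^\top$ as column vectors in $\mathbb R^{d^2}$. Then $\|\Delta\|_2\le2\phi_{\max}$, $\|u_i\|_2\le x_{\max}^2$, and $f_{\hat\theta}(x_i)-y_i=\Delta^\top u_i-\xi_i$. Let $\Sigma=\mathbb E[u_1u_1^\top]$, and define the $d^2\times(d^2+1)$ block matrices

$$
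W_i=\begin{bmatrix}\,2\phi_{\max}(\Sigma-u_iu_i^\top)&\ \ 2\xi_iu_i\,\end{bmatrix},
\qquad
\bar W=\frac1n\sum_{i=1}^nW_i .
$$

The $W_i$ are independent with mean zero. Both $\Sigma$ and $u_iu_i^\top$ have Frobenius norm at most $x_{\max}^4$, so $\|W_i\|_F^2\le4x_{\max}^4(\ell_{\max}^2+\xi_{\max}^2)$. By Lemma 1, $\sqrt2\,\|\bar W\|_F\le\gamma$ with probability at least $1-\delta$. On this event,

$$
\begin{aligned}
\alpha\|\Delta\|_2^2
&\le\Delta^\top\Sigma\Delta+\hat L(\theta^*;Z)-\hat L(\hat\theta;Z)\\
&=\frac1n\sum_{i=1}^n\Big(\Delta^\top(\Sigma-u_iu_i^\top)\Delta+2\xi_i\Delta^\top u_i\Big)\\
&=\Delta^\top\bar W\begin{bmatrix}\Delta/(2\phi_{\max})\\1\end{bmatrix}
\ \le\ \gamma\,\|\Delta\|_2 .
\end{aligned}
\tag{2}
$$

The first step uses Assumption 2 and $\hat L(\hat\theta;Z)\le\hat L(\theta^*;Z)$. The last is Cauchy–Schwarz, since the column on the right has norm at most $\sqrt2$.

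Thus $\|\Delta\|_2\le\gamma/\alpha$. Multiplying this by $\|\Delta\|_2\le2\phi_{\max}$ also gives

$$
\alpha\|\Delta\|_2^2\le2\phi_{\max}\gamma
=\sqrt{\frac{16\,\ell_{\max}^2(\ell_{\max}^2+\xi_{\max}^2)\log(2/\delta)}{n}}\le\epsilon .
$$

Both bounds now follow from (1). $\square$

The first term in the minimum is half the bound of [12]. The second is of order $1/n$, and involves $d$ and $k$ only through the constants in the assumptions. The proof applies equally to any $\hat\theta\in\Theta$ whose training loss is at most that of $\theta^*$. Integrating over $x$ gives robust generalization.

**Corollary 3.** *In the setting of Theorem 2, with probability at least $1-\delta$, every distribution $q$ on $\mathcal X$ satisfies*

$$
L_q(\hat\theta)\le\min\{K^2\epsilon/\alpha,\ K^2\gamma^2/\alpha^2\}.
$$

We close with a remark on constants, which is not needed for the proof above. Lemma 3 of [12] asserts that (1) holds with $K_0=4\phi_{\max}x_{\max}^4$. Whenever that assertion is correct, Theorem 2 gives their bound exactly as printed. Their calculation yields the constant $x_{\max}^2$, however, and replacing it by $K_0=2\ell_{\max}x_{\max}^2$ tacitly assumes $\ell_{\max}\ge1/2$. The next result recovers the printed bound under a weaker condition, and shows that some condition is necessary.

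**Proposition 4.** *Consider the inequality*

$$
\big(f_{\hat\theta}(x)-f_{\theta^*}(x)\big)^2\le 2K_0^2\epsilon/\alpha\qquad(\forall x\in\mathcal X).
\tag{3}
$$

*(i) Under Assumptions 1 and 2, it holds with probability at least $1-\delta$ if $\ell_{\max}^2\ge1/8$. The same is true for any $\ell_{\max}$ once $n$ is large enough that $\gamma\le16\alpha\phi_{\max}\ell_{\max}^2$.*

*(ii) For every $\delta\in(0,1)$ and every odd $n$, there is an instance satisfying both assumptions in which (3) fails with probability one.*

The verification is in Appendix B.2.

## 4 Conclusion

Function identification for QNNs follows from one expansion of the loss and one tail bound. The symmetries and the size of the parameter set play no part, because the error is controlled by a single matrix that does not depend on the parameters. The same calculation shows that the uniform error is of order $n^{-1/2}$, improving the $n^{-1/4}$ rate of [12].

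## Appendix A. Additional Related Work

**Covering numbers.** The only earlier proof of the theorem that we know of is in [12]. It computes the Hessian of the population loss and Lipschitz constants for the population and empirical losses. It then quotes a volumetric covering bound and Hoeffding's inequality, takes a union bound, and chooses $\epsilon$ to balance the tail probability against the size of the net. Of these steps, our proof keeps only Hoeffding's argument, which it uses once.

**Other routes.** Standard tools could replace the net. The Rademacher route [2] needs symmetrization, a contraction inequality and McDiarmid's inequality. The moment route [1] bounds each empirical moment in expectation and then appeals to McDiarmid's inequality for the tail. Used in place of the uniform convergence lemma of [12], either gives a squared error of order $n^{-1/2}$. The operator method of [3, 11] gives faster rates, but it starts from a closed formula for the estimator, which is unavailable under the constraint $\theta\in\Theta$.

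**Novelty.** We claim neither Lemma 1 nor the expansion of the square loss as new. The contribution is the reduction (2) of the identification theorem to a single matrix. Scaling the two blocks of $W_i$ lets one tail bound recover the constants of [12] for every $n$ and $\delta$. Keeping the factor $\|\Delta\|_2$ on the right of (2) gives the faster rate with no further argument.

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Norms and inner products are those of Frobenius. For $\lambda>0$, the function $\psi(t)=\cosh(\lambda\sqrt t)$ is increasing and convex on $[0,\infty)$, since its power series in $t$ has nonnegative coefficients. For a fixed matrix $S$ of norm $r$,

$$
\|S+W_i\|^2\le r^2+b^2+2\langle S,W_i\rangle .
$$

The right side lies in the interval $[(r-b)^2,(r+b)^2]$, and its mean is the midpoint. Bounding $\psi$ by its chord over this interval gives

$$
\mathbb E\cosh(\lambda\|S+W_i\|)\le\frac{\cosh(\lambda(r-b))+\cosh(\lambda(r+b))}{2}=\cosh(\lambda\|S\|)\cosh(\lambda b).
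$$

Apply this conditionally with $S=W_1+\dots+W_{i-1}$, for $i=n,\dots,1$. Since $\cosh z\le e^{z^2/2}$, we obtain $\mathbb E\cosh(\lambda\|\sum_iW_i\|)\le e^{n\lambda^2b^2/2}$. Since $\cosh z\ge e^z/2$, Markov's inequality with $\lambda=t/b^2$ gives, for every $t>0$,

$$
\mathbb P\Big[\Big\|\sum_{i=1}^nW_i\Big\|>nt\Big]\le2e^{n\lambda^2b^2/2-\lambda nt}=2e^{-nt^2/(2b^2)} .
$$

The right side equals $\delta$ when $t=b\sqrt{2\log(2/\delta)/n}$. $\square$

### B.2 Proof of Proposition 4

(i) The right side of (3) equals $x_{\max}^4\cdot8\ell_{\max}^2\epsilon/\alpha$. Apply Theorem 2 with $K=x_{\max}^2$. If $8\ell_{\max}^2\ge1$, the first term of the minimum suffices. If $\gamma\le16\alpha\phi_{\max}\ell_{\max}^2$, the second term suffices, because

$$
\frac{\gamma^2}{\alpha^2}\le\frac{8\ell_{\max}^2\cdot2\phi_{\max}\gamma}{\alpha}\le\frac{8\ell_{\max}^2\epsilon}{\alpha}.
$$

(ii) Take $d=k=1$ and $\mathcal X=\{1\}$, so that $x_{\max}=\alpha=1$. For $s>0$, let $\Theta=[-\sqrt{2s},\sqrt{2s}]$, $\phi_{\max}=2s$ and $\theta^*=\sqrt s$. Let $\xi_i=\pm s$ with equal probability. The mean of the labels lies in $[0,2s]$, so

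$$
\hat\theta^2=s+\frac1n\sum_{i=1}^n\xi_i .
$$

For odd $n$, the squared error is therefore always at least $s^2/n^2$. On the other hand, $K_0=8s$ and $\epsilon=cs^2$, where $c$ depends only on $n$ and $\delta$. The right side of (3) is $128cs^4$, which is less than $s^2/n^2$ for small $s$. $\square$

The same instance shows that the noise must be centered. If $\xi_i=s$ for all $i$, the squared error is $s^2$ for every $n$, although $\epsilon\to0$.
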